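\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\p}{\partial}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Heavy tails of Wasserstein Newton's direction:\\ counterexamples and sharp $L^p$ bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of the Wasserstein Newton's direction of Kullback--Leibler (KL) divergence, introduced by Wang and Li. In every dimension $d\ge2$, we construct smooth, strongly log-concave densities, arbitrarily close to the standard Gaussian target, at which this direction is not bounded by any polynomial. From these densities, no positive step size gives a smooth geodesic, and a particle step of any positive size has infinite R\'enyi divergence of every order above one. We then determine how large the direction can be. If the Hessians of both potentials lie between $I$ and $\kappa I$, its $L^p$ norm is at most $e^{18\kappa\sqrt p}$ times that of the gradient, for all $p\ge2$ and in every dimension. A factor $e^{c\kappa\sqrt p}$ is attained with a Gaussian target whenever $d\ge2$, $\kappa\ge2$ and $p$ exceeds an absolute constant. Finally, at the standard Gaussian density, for Gaussian targets with precision between $I$ and $\kappa I$, the inverse Hessian has the critical exponent $8+4\sqrt3$. It is bounded on $L^p$ uniformly in $\kappa$ for $2\le p<8+4\sqrt3$, and for $d\geq2$ it can be exponentially large in $\kappa$ for every $p>8+4\sqrt3$.
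\end{abstract}

\section{Introduction}

Sampling from a density $\rho^*\propto e^{-f}$ on $\R^d$ can be posed as the minimization of KL divergence over probability densities. Under the Wasserstein metric, the gradient flow of this problem is the law of overdamped Langevin dynamics \citep{jko}. \citet{wl} derived the corresponding second-order method. At a density $\rho$, their Newton's direction is the vector field $\nabla\Phi$, where
\begin{equation}\label{newton}
\nabla^2:(\rho\nabla^2\Phi)-\nabla\cdot(\rho\nabla^2f\nabla\Phi)=\nabla\cdot(\rho\nabla f)+\Delta\rho .
\end{equation}
This field drives the Newton's flow $\p_t\rho+\nabla\cdot(\rho\nabla\Phi)=0$ and the particle update $x\mapsto x+\alpha\nabla\Phi(x)$.

Wang and Li solve \eqref{newton} in Gaussian families, where the direction is affine. They also prove local quadratic convergence for objectives with two-sided Hessian bounds and a bounded third derivative. KL divergence does not satisfy the upper Hessian bound, because its Hessian contains the term $\int|\nabla^2\Phi|^2\rho\,dx$. One may hope that smoothness and strong log-concavity can replace these hypotheses. When both potentials have Hessians between two positive constants, the gradient direction is Lipschitz, and so is the optimal transport map from $\rho$ to $\rho^*$ \citep{caf}. This raises three questions. \textit{Does the Gaussian theory survive a small perturbation? Is a sufficiently short Newton's step always well defined near the target? How much larger than the gradient can the Newton's direction be?}

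In this paper, we show that the first two answers are negative for $d\ge2$, and we answer the third in $L^p$ for large $p$, up to the constant in an exponent. Let $\gamma_A$ be the centered Gaussian density with precision matrix $A$. Throughout, $\Phi$ is the finite-energy solution of \eqref{newton}.

\begin{theorem}[Newton's direction near Gaussian families]\label{thm:main}
Let $A$ and $B$ be commuting positive definite matrices, and let $\phi\in C_c^\infty(\R^d)$ satisfy $\int\phi\,\gamma_A\,dx\ne0$. Set $\rho^*=\gamma_B$ and $\rho\propto(1+\epsilon\phi)\gamma_A$. The following hold for all sufficiently small $\epsilon\neq0$.

If $B-A$ is a multiple of the identity, then $\nabla^2\Phi$ is bounded. If it is not, then:
\begin{itemize}
\item[(i)] $\int|\nabla\Phi|(1+|x|)^{-n}dx=\infty$ for every $n$.
\item[(ii)] The eigenvalues of $\nabla^2\Phi$ are bounded neither from above nor from below.
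\item[(iii)] Let $X\sim\rho$, and let $Y$ be any random vector on the same probability space with $\E e^{|Y|}<\infty$. For every $\alpha\ne0$ and every $\tau>0$,
\[
\E\exp\big(|X+\alpha\nabla\Phi(X)+Y|^\tau\big)=\infty .
\]
\end{itemize}
\end{theorem}

At $\epsilon=0$ the direction is linear. Thus an arbitrarily small bump changes its growth at infinity. The mechanism appears in \eqref{euler} below. After a Gaussian convolution, and in logarithmic coordinates, the two-dimensional equation becomes a heat equation whose \emph{space} variable runs outward from the origin. Information therefore reaches the tails as in the ill-posed sideways heat problem.

The direction nevertheless has moments of all orders. Theorems \ref{thm:upper} and \ref{thm:lower} determine their worst-case size, which Table \ref{tab} compares with other directions. Theorem \ref{thm:critical} finds the exponent at which the exponential loss begins for the inverse Hessian at the standard Gaussian.

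\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Direction $v$ & Largest value of $\|v\|_{L^p(\rho)}/\|g\|_{L^p(\rho)}$\\\hline
Preconditioned gradient $(\nabla^2f)^{-1}g$ & $1$\\
Newton's direction, $d=1$ & $1$\\
Newton's direction, $d\ge2$, $p=2$ & $1$\\
Newton's direction, $d\ge2$, $p$ large & $\exp\Theta(\kappa\sqrt p)$\\\hline
\end{tabular}
\caption{Comparison with the gradient direction $g=-\nabla\log(\rho/\rho^*)$, when both potentials have Hessians between $I$ and $\kappa I$, with $\kappa\ge2$.}\label{tab}
\end{table}

In the literature, the Wasserstein Hessian of KL divergence goes back to \citet{ov}, and \citet{svn} proposed a kernelized Newton's method. More recently, \citet{ls} studied a regularized Newton-type method. \citet{wan} analyzed a trust-region method for potential and interaction energies with bounded Hessians, a class that excludes entropy. The closest negative results are those of \citet{xl} on forward Euler steps of the gradient flow. Their one-dimensional examples use a quartic potential or an initial density of limited smoothness. In our setting a short gradient step is a diffeomorphism, and the failure comes from inverting the Hessian. We know of no earlier lower bound for the solution of \eqref{newton}, and of no earlier $L^p$ estimate for it with $p>2$.

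Several of our tools are classical. Obstructing solvability by null solutions of the adjoint is the method of \citet{hor}. The Ornstein--Uhlenbeck eigenfunctions of complex order that we use appear in \citet{ds}, and our quasimodes follow the approach of \citet{dav}. The angle $\arcsin|1-2/p|$ is the optimal angle of the Ornstein--Uhlenbeck functional calculus \citep{gmmst}. Combining a Neumann series with hypercontractivity is an idea from the multiplier theorem of \citet{mey}.

The paper proceeds as follows. Section \ref{sec:review} reviews the Newton's direction and derives a perturbation identity. Section \ref{sec:gauss} proves the growth statement in Theorem \ref{thm:main} and draws the consequences for Newton's method. Section \ref{sec:lp} presents the $L^p$ bounds. The remaining proofs are in the appendices.

\section{Review on Wasserstein Newton's direction}\label{sec:review}

In this section, we fix the meaning of \eqref{newton} and rewrite it near a Gaussian pair. We use $|\cdot|$ for the Euclidean and Frobenius norms.

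\subsection{The inverse Hessian}
Let $\rho=e^{-V}$ and $\rho^*\propto e^{-f}$, where $V$ and $f$ are smooth and strongly convex with bounded Hessians. We write $(\rho,\rho^*)\in\mathcal C_d(\kappa)$ if
\[
I\preceq\nabla^2V\preceq\kappa I,\qquad I\preceq\nabla^2f\preceq\kappa I\qquad\text{on }\R^d .
\]
The Wasserstein Hessian of KL divergence is the form $\int\cQ(\Phi,\Psi)\rho\,dx$, where
\[
\cQ(\Phi,\Psi)=\nabla^2\Phi:\nabla^2\Psi+\nabla\Phi^T\nabla^2f\,\nabla\Psi .
\]
Let $H^2(\rho)$ be the weighted Sobolev space, in which $C_c^\infty$ is dense. By the Poincar\'e inequality and the Lax--Milgram theorem, each vector field $g\in L^2(\rho)$ determines a function $\Phi\in H^2(\rho)$, unique up to a constant, such that
\begin{equation}\label{weak}
\int\cQ(\Phi,\Psi)\rho\,dx=\int g\cdot\nabla\Psi\,\rho\,dx\qquad\text{for all }\Psi\in H^2(\rho).
\end{equation}
We call $\cS g=\nabla\Phi$ the inverse Hessian. On $\mathcal C_d(\kappa)$, taking $\Psi=\Phi$ gives $\|\cS g\|_{L^2(\rho)}\le\|g\|_{L^2(\rho)}$.

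The Newton's direction is $\cS g$ with $g=\nabla V-\nabla f$. Its potential minimizes the variational problem of \citet[Section 5.1]{wl}, and it is smooth by elliptic regularity. Any smooth solution of \eqref{newton} with a polynomially bounded gradient equals this potential up to a constant. Indeed, test \eqref{newton} with $\chi^4\Phi$, where $\chi$ is a cutoff. Young's inequality bounds $\int\chi^4|\nabla^2\Phi|^2\rho\,dx$ uniformly as $\chi\uparrow1$, so $\Phi\in H^2(\rho)$.

The operator $N=-\Delta+\nabla V\cdot\nabla$ is self-adjoint on $L^2(\rho)$ with domain $H^2(\rho)$. Bochner's formula gives
\begin{equation}\label{bochner}
\int\cQ(\Phi,\Psi)\rho\,dx=\int\Big(N\Phi\,N\Psi+\nabla\Phi^T(\nabla^2f-\nabla^2V)\nabla\Psi\Big)\rho\,dx .
\end{equation}

\subsection{Perturbations of Gaussian families}
Let $f=x^TBx/2$. After a rotation, commuting matrices have the form $A=\diag(a_i)$ and $B=\diag(b_i)$. The operators $N_i=-a_i^{-1}\p_i^2+x_i\p_i$ commute and are symmetric on $L^2(\gamma_A)$. By \eqref{bochner}, the Hessian form at $\gamma_A$ equals $\int\Phi\,\cL\Psi\,\gamma_A\,dx$ for $\Psi\in C_c^\infty$, where
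\[
\cL=\Pi(N_1,\dots,N_d),\qquad \Pi(\nu)=\Big(\sum_ia_i\nu_i\Big)^2+\sum_ia_i(b_i-a_i)\nu_i .
\]
We also set
\[
m_i=\frac{2b_i}{a_i+b_i},\qquad\Phi_0=\frac12\sum_i(1-m_i)x_i^2,\qquad\cM=\sum_im_ia_iN_i,\qquad w=(4d+x^TAx)^{1/2}.
\]

\begin{lemma}\label{lem:pert}
Let $\rho\propto(1+\phi)\gamma_A$, with $\phi\in C_c^\infty$ and $|\phi|\le1/2$. Let $\Phi$ be the Newton's potential and put $U=\Phi-\Phi_0$. For smooth, complex-valued $\Psi$, define
\[
F(\Psi)=-\int\phi\,\big(\cM\Psi+\cQ(U,\Psi)\big)\gamma_A\,dx .
\]
Then $\int U\,\cL\Psi\,\gamma_A\,dx=F(\Psi)$ for all $\Psi\in C_c^\infty$. Moreover, for all smooth $\Psi$,
\begin{equation}\label{remainder}
\Big|F(\Psi)+\int\phi\,\cM\Psi\,\gamma_A\,dx\Big|\le2\,\|w\phi\|_{L^2(\gamma_A)}\,\big\|\phi\,\cQ(\Psi,\bar\Psi)^{1/2}\big\|_{L^2(\gamma_A)} .
\end{equation}
\end{lemma}
\begin{proof}
The right side of \eqref{weak} equals $\int(\Delta\Psi-Bx\cdot\nabla\Psi)\rho\,dx$. Since $b_i(2-m_i)=a_im_i$, we have
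\[
\cQ(\Phi_0,\Psi)-\Delta\Psi+Bx\cdot\nabla\Psi=\cM\Psi .
\]
Also $\int\cM\Psi\,\gamma_A\,dx=0$ for $\Psi\in C_c^\infty$. Hence
\[
\int(1+\phi)\cQ(U,\Psi)\gamma_A\,dx=-\int\phi\,\cM\Psi\,\gamma_A\,dx ,
\]
which is the first claim. By density we may take $\Psi=U$ in this identity. The inequalities $m_i\le2$ and $m_i^2a_i^2/b_i\le a_i$ give $|\cM U|\le w\,\cQ(U,U)^{1/2}$. Therefore $\|\cQ(U,U)^{1/2}\|_{L^2(\gamma_A)}\le2\|w\phi\|_{L^2(\gamma_A)}$, and \eqref{remainder} follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Newton's direction near Gaussian families}\label{sec:gauss}

In this section, we show that polynomial growth of $\nabla\Phi$ imposes infinitely many conditions on the perturbation. They come from complex zeros of $\Pi$.

\subsection{Eigenfunctions of complex order}
For $\mu\in\C$, let $h_\mu$ be the solution of $-h''+th'=\mu h$ with $h(0)=1$ and $h'(0)=0$. It depends holomorphically on $\mu$, together with its derivatives, and $h_0=1$. For $\nu\in\C^d$, put
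\[
\Psi_\nu(x)=\prod_ih_{\nu_i}(\sqrt{a_i}\,x_i).
\]
Then $N_i\Psi_\nu=\nu_i\Psi_\nu$ and $\cL\Psi_\nu=\Pi(\nu)\Psi_\nu$.

\begin{lemma}\label{lem:decay}
If $n\ge1$ is an integer and $\re\nu_i\ge n$ for all $i$, then $\gamma_A\Psi_\nu$ and each of its derivatives is $O((1+|x|)^{-n})$.
\end{lemma}
\begin{proof}
It suffices to treat one factor. Let $\re\mu\ge n$ and
\[
u(t)=\int_0^\infty\xi^\mu e^{-\xi^2/2}\cos(t\xi)\,d\xi .
\]
An integration by parts shows that $-u''-(tu)'=\mu u$. The function $e^{-t^2/2}h_\mu$ solves the same equation, and both functions are even. Since $u(0)=2^{(\mu-1)/2}\Gamma((\mu+1)/2)\ne0$, they are proportional. Integrating by parts $n$ times in $\xi$ produces no boundary terms, and gives $u^{(k)}(t)=O(|t|^{-n})$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $k_i=a_i(b_i-a_i)$. Since $B-A$ is not scalar, the vector $k$ is not a multiple of $a=(a_i)$. Choose $u\in(0,\infty)^d$ and $u'\in\R^d$ with $a\cdot u=1$, $a\cdot u'=0$ and $k\cdot u'=1$. Put $\beta=k\cdot u$ and
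\[
\nu(s)=s\,u-(s^2+\beta s)\,u',\qquad s\in\C .
\]
Then $\Pi(\nu(s))=0$ for all $s$. The set $\{\re(s^2+\beta s)=0\}$ contains an arc $\Lambda$ along which $\re s\to+\infty$. On this arc, $\re\nu(s)=(\re s)\,u$.

Apply Lemma \ref{lem:pert} to $\epsilon\phi$. The functional $F$ has compact support, so $s\mapsto F(\Psi_{\nu(s)})$ is entire. For each fixed $s$, \eqref{remainder} gives
\[
F(\Psi_{\nu(s)})=-\epsilon\Big(\sum_im_ia_i\nu_i(s)\Big)\int\phi\,\Psi_{\nu(s)}\gamma_A\,dx+O(\epsilon^2).
\]
The sum has positive real part far out on $\Lambda$. The integral is nonzero at $s=0$, by hypothesis. Both are entire in $s$, so their product is nonzero at some $s_0$, which does not depend on $\epsilon$. Thus $F(\Psi_{\nu(s_0)})\ne0$ for all small $\epsilon\ne0$. Fix such an $\epsilon$.

Suppose that (i) fails for some $n$, which we may take to be an integer at least $d$. Integration along rays then gives $\int|U|(1+|x|)^{-n-2}dx<\infty$. Take $s\in\Lambda$ so far out that $\re\nu_i(s)\ge n+4$ for all $i$. Let $\chi\in C_c^\infty$ equal one near the origin, and apply Lemma \ref{lem:pert} to $\Psi=\chi(x/\ell)\Psi_{\nu(s)}$ with $\ell$ large. The function $\gamma_A\cL\Psi$ is supported where $\chi(x/\ell)$ is not locally constant. It is obtained from $\gamma_A\Psi$ by a differential operator whose coefficients are polynomials of degree at most two. By Lemma \ref{lem:decay}, it is $O((1+|x|)^{-n-2})$ uniformly in $\ell$. Letting $\ell\to\infty$ gives $F(\Psi_{\nu(s)})=0$.

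The entire function therefore vanishes on an arc, and hence at $s_0$. This is a contradiction.
\end{proof}

The other statements of Theorem \ref{thm:main} are proved in Appendix \ref{app:gauss}.

\subsection{Consequences for Newton's method}
In \citet{wl}, the update of the density is $\operatorname{Exp}_\rho(\alpha\Phi)$. It is defined by the geodesic equations
\begin{equation}\label{geo}
\p_s\rho_s+\nabla\cdot(\rho_s\nabla\Theta_s)=0,\qquad\p_s\Theta_s+\tfrac12|\nabla\Theta_s|^2=0,\qquad\rho_0=\rho,\quad\Theta_0=\Phi .
\end{equation}
Their hybrid particle updates add a Langevin step, or a gradient step, to the Newton's step.

\begin{corollary}\label{cor}
Let $d\ge2$, $\rho^*=\gamma_I$ and $\delta\in(0,1)$. There is a smooth density $\rho$ with $\rho\le(1+\delta)\rho^*$ and $|\nabla^2\log(\rho/\rho^*)|\le\delta$ such that:
\begin{itemize}
\item[(a)] For every $\alpha>0$, the system \eqref{geo} has no smooth solution on $[0,\alpha]\times\R^d$.
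\item[(b)] For every $\alpha>0$, the law of $X+\alpha\nabla\Phi(X)$, with $X\sim\rho$, has infinite R\'enyi divergence from $\rho^*$ of every order greater than one. The same holds for the hybrid updates, where the gradient step uses the exact $\nabla\log\rho$.
\item[(c)] For every $T>0$, the Newton's flow from $\rho$ has no smooth solution on $[0,T)\times\R^d$ whose velocity is polynomially bounded at each time.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $B=I$, $A=\diag(1+\delta/2,1,\dots,1)$, a nonzero $\phi\ge0$ and a small $\epsilon>0$.

(a) For a smooth solution, $H_s=\nabla^2\Theta_s(x+s\nabla\Phi(x))$ satisfies $\dot H_s=-H_s^2$. By (ii), we can choose $x$ so that $H_0$ has an eigenvalue below $-1/\alpha$. Then $H_s$ blows up before time $\alpha$.

(b) If a law has finite R\'enyi divergence of some order above one from $\gamma_I$, then H\"older's inequality shows that it integrates $e^{|x|}$. This contradicts (iii). The extra terms in the hybrid updates are Gaussian or grow at most linearly in $X$, so they can be included in $Y$.

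(c) The velocity at $t=0$ would be $\nabla\Phi$, by the uniqueness statement in section \ref{sec:review}. This contradicts (i).
\end{proof}

\begin{remark}
By Talagrand's inequality, $W_2(\rho,\rho^*)^2\le2\log(1+\delta)$. Hence the quadratic convergence theorem of \citet{wl} has no analogue for KL divergence on a Wasserstein neighborhood of the target, even among densities with these Hessian bounds. The first iterate need not exist as a smooth geodesic step. Their theorem, whose hypotheses exclude KL divergence, is not contradicted.
\end{remark}

\section{Sharp bounds in $L^p$}\label{sec:lp}

In this section, $\|\cdot\|_p$ denotes the norm of $L^p(\rho)$, and $q=p/(p-1)$.

\subsection{A dimension-free upper bound}

\begin{theorem}\label{thm:upper}
Let $(\rho,\rho^*)\in\mathcal C_d(\kappa)$ and $2\le p<\infty$. For every vector field $g\in L^p(\rho)$,
\[
\|\cS g\|_p\le e^{18\kappa\sqrt p}\,\|g\|_p .
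\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. It uses hypercontractivity to turn \eqref{bochner} into a Volterra inequality in the exponent $p$. The field $\nabla V-\nabla f$ grows at most linearly, so the Newton's direction has all moments. By Theorem \ref{thm:main}(iii), it may still have no stretched exponential moment.

\begin{remark}\label{rem:1d}
If $d=1$, every element of $H^1(\rho)$ is the derivative of a test function in \eqref{weak}. Hence $v=\cS g$ solves $Nv+f''v=g$. Testing with $\min(|v|,n)^{p-2}v$ and letting $n\to\infty$ gives $\|v\|_p\le\|g\|_p$. The value $1$ in Table \ref{tab} is attained when $\rho$ is a translate of $\rho^*=\gamma_I$.
\end{remark}

\subsection{A matching lower bound}
The next theorem concerns the actual Newton's direction, for which $g$ and $\cS$ come from the same pair of densities.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $p_1$ with the following property. For all $d\ge2$, $\kappa\ge2$ and $p_1\le p<\infty$, some pair $(\rho,\rho^*)\in\mathcal C_d(\kappa)$ with Gaussian $\rho^*$ satisfies
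\[
\|\nabla\Phi\|_p\ge e^{c\kappa\sqrt p}\,\|\nabla\log(\rho/\rho^*)\|_p>0 .
\]
\end{theorem}

The proof uses a compactly supported approximate null solution of $\cL$. Put $p_*=8+4\sqrt3\approx14.93$, so that $1-2/p_*=\sin(\pi/3)$.

\begin{lemma}[Quasimode]\label{lem:quasi}
Let $d=2$, $A=I$ and $B=\diag(1+K,1)$, so that $\cL=(N_1+N_2)^2+KN_1$. Write $\gamma=\gamma_I$ and fix $p_0>p_*$. There are $c,C>0$, depending only on $p_0$, with the following property. If
\[
K\ge1/2,\qquad p_0\le r\le p<\infty,\qquad\lambda:=K\sqrt r\ge C,
\]
then there exist $z\in\R^2$, $\nu_1,\nu_2\in\C$ and $\Psi\in C_c^\infty(\R^2;\C)$ such that:
\begin{itemize}
\item[(i)] $\re\nu_j\ge1$ and $|z|^2\le C\lambda r$.
\item[(ii)] On the disc $|x-z|\le\lambda^{-2}$, we have $N_j\Psi=\nu_j\Psi$ and
\[
|\gamma\Psi-1|\le\tfrac12,\qquad\tfrac12\le\gamma/\gamma(z)\le2,\qquad\gamma\,(|\nabla\Psi|+|\nabla^2\Psi|)\le\lambda^C .
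\]
\item[(iii)] $\|\cL\Psi\|_{L^q(\gamma)}\le e^{-c\lambda}\gamma(z)^{-1/p}$.
\end{itemize}
\end{lemma}

Lemma \ref{lem:quasi} is proved in Appendix \ref{app:quasi}. Its hypotheses give $K\le\lambda$ and $r\le4\lambda^2$. We also use the Gaussian Poincar\'e inequality $\|U-\int U\gamma\,dx\|_{L^p(\gamma)}\le C\sqrt p\,\|\nabla U\|_{L^p(\gamma)}$ for $p\ge2$ \citep{pis}. Since $\int\cL\Psi\,\gamma\,dx=0$, it combines with (iii) to give
\begin{equation}\label{dual}
\Big|\int U\,\cL\Psi\,\gamma\,dx\Big|\le C\sqrt p\;e^{-c\lambda}\gamma(z)^{-1/p}\,\|\nabla U\|_{L^p(\gamma)} .
\end{equation}
Fix a smooth $\chi\ge0$, supported in the unit disc, with $\int\chi\,dx=1$. Put $\chi_z(x)=\chi(\lambda^2(x-z))$. By (ii),
\begin{equation}\label{bump}
\Big|\int\chi_z\Psi\,\gamma\,dx\Big|\ge\tfrac12\lambda^{-4}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
First let $d=2$. Take $p_0=15$ in Lemma \ref{lem:quasi}, with constants $c,C$, and set
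\[
M=\max(1,C/c),\qquad r=p/M,\qquad K=3\kappa/4-1\ge\kappa/4 .
\]
If $p_1$ is large, then $r\ge15$ and $\lambda$ exceeds any prescribed absolute constant. By (i),
\begin{equation}\label{cost}
\gamma(z)^{-1/p}\le2\pi\,e^{C\lambda/(2M)}\le2\pi\,e^{c\lambda/2}.
\end{equation}

Let $\rho^*=\gamma_B$ and $\rho\propto(1+\phi)\gamma$, where $\phi=\delta\chi_z$ and $\delta=\lambda^{-C_1}$. Here $m_1,m_2\ge1$. On the support of $\phi$ we have $\cM\Psi=(m_1\nu_1+m_2\nu_2)\Psi$, so \eqref{bump} gives
\[
\Big|\int\phi\,\cM\Psi\,\gamma\,dx\Big|\ge\delta\lambda^{-4}.
\]
By (i) and (ii), the two norms in \eqref{remainder} are at most $\delta\lambda^{C_2}\gamma(z)^{1/2}$ and $\delta\lambda^{C_2}\gamma(z)^{-1/2}$, where $C_2$ is absolute. Choose the absolute constant $C_1$ so large that $2\delta\lambda^{2C_2}\le\lambda^{-4}/2$, and that $\phi$, $|\nabla\log(1+\phi)|$ and $|\nabla^2\log(1+\phi)|$ are at most $1/4$. Lemma \ref{lem:pert} then gives
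\[
\Big|\int U\,\cL\Psi\,\gamma\,dx\Big|\ge\tfrac12\delta\lambda^{-4}.
\]
With \eqref{dual} and \eqref{cost}, this yields $\|\nabla U\|_{L^p(\gamma)}\ge e^{c\lambda/3}$.

The densities $\rho$ and $\gamma$ agree within a factor of two. Both $\|\nabla\Phi_0\|_p$ and $\|\nabla\log(\rho/\rho^*)\|_p$ are $O(K\sqrt p)=O(\lambda)$. Hence
\[
\|\nabla\Phi\|_p\ge e^{c\lambda/4}\,\|\nabla\log(\rho/\rho^*)\|_p,\qquad\lambda\ge\frac{\kappa\sqrt p}{4\sqrt M}.
\]

The Hessians of $V$ and $f$ lie between $\frac34I$ and $(1+K)I=\frac34\kappa I$. Dilating both densities by $\sqrt3/2$ puts the pair in $\mathcal C_2(\kappa)$ and multiplies the ratio of the two norms by $3/4$. For $d>2$, multiply both densities by a standard Gaussian in the other variables. This changes neither the direction nor the norms.
\end{proof}

\subsection{The critical exponent at the standard Gaussian}

\begin{theorem}\label{thm:critical}
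Let $\rho=\gamma_I$ and $\rho^*=\gamma_B$, with $B\succeq I$.
\begin{itemize}
\item[(a)] If $2\le p<8+4\sqrt3$, then $\|\cS g\|_p\le C_p\|g\|_p$ for all $g$, where $C_p$ does not depend on $d$ or $B$.
\item[(b)] If $8+4\sqrt3<p<\infty$, there are $c_p,\kappa_p>0$ such that, for $d\ge2$, $\kappa\ge\kappa_p$ and $B=\diag(\kappa,1,\dots,1)$, some smooth gradient field $g$ satisfies $\|\cS g\|_p\ge e^{c_p\kappa}\|g\|_p>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:critical}. The exponent has a simple origin. On $L^p$, the operators $N_i$ behave like complex numbers with arguments at most $\omega_p=\arcsin(1-2/p)$ in absolute value. The terms $(N_1+N_2)^2$ and $KN_1$ can cancel only if $2\omega_p+\omega_p$ reaches $\pi$, and this happens at $p=p_*$.

\section{Conclusion}
In dimension at least two, the Gaussian solutions of the Wasserstein Newton's equation are unstable in the tails. Smoothness, strong log-concavity and closeness to the target do not ensure a smooth geodesic step, or finite R\'enyi divergence after one particle step. For large $p$, the worst-case loss in $L^p$ is $\exp\Theta(\kappa\sqrt p)$.

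These results concern the exact direction. They do not apply to the affine approximations of \citet{wl}, and they give no lower bound on the KL or Wasserstein error after a particle step. We leave open the endpoint $p=8+4\sqrt3$ in Theorem \ref{thm:critical}, and the smallest exponent at which an exponential loss occurs over the whole class $\mathcal C_d(\kappa)$.

\appendix

\section{Proofs in section \ref{sec:gauss}}\label{app:gauss}
We complete the proof of Theorem \ref{thm:main}. The notation is that of Lemma \ref{lem:pert}, applied to $\epsilon\phi$. Constants may depend on $A$, $B$ and $\epsilon\phi$.

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Let $e_y(x)=\exp(y^TAx-y^TAy/2)$ and
\[
G(y)=\int U e_y\,\gamma_A\,dx=\int U(x)\,\gamma_A(x-y)\,dx .
\]
Since $U\in L^2(\gamma_A)$, the function $G$ is smooth, and a cutoff argument allows $\Psi=e_y$ in Lemma \ref{lem:pert}. Direct differentiation gives $N_ie_y=y_i\p_{y_i}e_y$. Hence
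\begin{equation}\label{euler}
\Pi(y_1\p_1,\dots,y_d\p_d)\,G=(Ay)^T\nabla^2G\,(Ay)+\sum_ia_ib_i\,y_i\p_iG=F(e_y).
\end{equation}
The right side is bounded in $y$, because $F$ has compact support.

Suppose that $\nabla^2U\succeq-C_0I$ with $C_0\geq0$. Then $\nabla^2G\succeq-C_0I$ as well. Let $\bar G$ be the average of $G$ over the $2^d$ changes of signs of the coordinates. It has the same Hessian bound, and it satisfies \eqref{euler} with a bounded right side. Since $\bar G$ is even in $y_i$, we have $y_i\p_i\bar G+C_0y_i^2\ge0$. On the other hand, \eqref{euler} and the Hessian bound give
\[
\sum_ia_ib_i\,(y_i\p_i\bar G+C_0y_i^2)\le C(1+|y|^2).
\]
It follows that $y\cdot\nabla\bar G\le C(1+|y|^2)$. Integrating outward from the unit sphere gives $\bar G\le C(1+|y|^2)$.

Each reflected copy of $G$ is at least $-C(1+|y|^2)$, by the Hessian bound. Therefore $G\le C(1+|y|^2)$. Jensen's inequality for the convex function $U+C_0|x|^2/2$ gives $U\le G+C$. Thus $|U|\le C(1+|x|^2)$. A convex function of quadratic growth has a gradient of linear growth, so $\nabla U$ grows at most linearly. This contradicts (i).

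The same argument applies to $-U$. Since $\nabla^2\Phi-\nabla^2U$ is constant, (ii) follows. \qed

\subsection{Proof of Theorem \ref{thm:main}(iii)}
Write $v=\nabla\Phi$ and $X^+=X+\alpha v(X)+Y$. Suppose that $\E\exp(|X^+|^\tau)<\infty$, and fix $0<\sigma<\min(\tau,1)$. Since $|\alpha|\,|v(X)|\le|X^+|+|X+Y|$, we obtain $\int e^{|v|^\sigma}\rho\,dx<\infty$.

At each point, either $|v|^\sigma\le2\log(1/\rho)\le C(1+|x|^2)$, or $\rho\,e^{|v|^\sigma}\ge e^{|v|^\sigma/2}\ge|v|/C$. Hence
\[
|v|\le C(1+|x|)^{2/\sigma}+C\rho\,e^{|v|^\sigma}.
\]
This contradicts (i). \qed

\subsection{The case of a scalar difference}
Let $B-A=\beta I$ and $N=\sum_ia_iN_i$, so that $\cL=N(N+\beta)$. Since $U$ is smooth, Lemma \ref{lem:pert} gives $\cL U=H$ for some $H\in C_c^\infty$ with $\int H\gamma_A\,dx=0$. Put $a_0=\min_ia_i$, and note that $a_0+\beta>0$. An expansion in Hermite polynomials shows that, up to a constant,
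\[
U=\int_0^\infty\!\!\int_0^\infty e^{-\beta t}e^{-(s+t)N}H\,ds\,dt .
\]
Mehler's formula gives $\|\nabla^2e^{-tN}H\|_\infty\le e^{-2a_0t}\|\nabla^2H\|_\infty$. Hence $\nabla^2U$ is bounded. \qed

\section{Proofs in section \ref{sec:lp}}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $P_t=e^{-tN}$. Since $\nabla^2V\succeq I$, the following facts hold \citep[Sections 3.2, 4.7, 5.2 and 5.7]{bgl}:
\begin{gather}
|\nabla P_tu|\le P_t|\nabla u|,\qquad(e^{2t}-1)|\nabla P_tu|^2\le P_t(u^2),\label{grad}\\
\|P_tu\|_{r'}\le\|u\|_r\qquad\text{if }1<r\le r'\text{ and }r'-1\le(r-1)e^{2t}.\label{hyper}
\end{gather}

\emph{Step 1: semigroup estimates.} By \eqref{grad} and the inequality $e^x-1\ge xe^{x/2}$,
\begin{equation}\label{s1}
\|\nabla P_t\|_{r\to r}\le(2t)^{-1/2}e^{-t/2},\qquad r\ge2 .
\end{equation}
We need a bound for the adjoint as well. Let $r\ge2$ and $\ell=r/(r-1)\in(1,2]$. Let $u$ be a positive constant plus a nonnegative test function, and put $u_s=P_{t-s}u$. Then
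\[
P_t(u^\ell)-(P_tu)^\ell=\ell(\ell-1)\int_0^tP_s\big(u_s^{\ell-2}|\nabla u_s|^2\big)\,ds .
\]
By \eqref{grad} and the Cauchy--Schwarz and Jensen inequalities,
\[
|\nabla P_tu|^2\le(P_s|\nabla u_s|)^2\le P_s\big(u_s^{\ell-2}|\nabla u_s|^2\big)\,(P_tu)^{2-\ell}.
\]
Hence $\ell(\ell-1)t\,|\nabla P_tu|^2\le(P_tu^\ell)^{2/\ell}$, and so $\|\nabla P_tu\|_\ell\le\sqrt{r/t}\,\|u\|_\ell$. Approximation, splitting into positive and negative parts, and duality give
\begin{equation}\label{s2}
\|(\nabla P_t)^*\|_{r\to r}\le2\sqrt{r/t}.
\end{equation}
Define $T_t=t\,(\nabla P_{t/3})P_{t/3}(\nabla P_{t/3})^*$, which acts on vector fields. By \eqref{hyper}, \eqref{s1} and \eqref{s2},
\begin{equation}\label{kernel}
\|T_t\|_{r\to r'}\le3\sqrt{2r}\,e^{-t/6}\qquad\text{if }2\le r\le r'\text{ and }r'-1\le(r-1)e^{2t/3}.
\end{equation}

\emph{Step 2: an integral equation.} Let $v=\cS g$ and $J=\nabla^2f-\nabla^2V$. The operator norm of $J$ is at most $\kappa$ at each point. The Riesz transform $\cR=\nabla N^{-1/2}$ is an isometry on the mean-zero functions of $L^2(\rho)$, and $T_t=t\,\cR Ne^{-tN}\cR^*$. By \eqref{weak} and \eqref{bochner}, the mean-zero potential of $v$ is $N^{-3/2}\cR^*(g-Jv)$. The spectral theorem gives, in $L^2(\rho)$,
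\begin{equation}\label{volterra}
v=\cR N^{-1}\cR^*(g-Jv)=\int_0^\infty T_t(g-Jv)\,dt .
\end{equation}

\emph{Step 3: $v$ belongs to $L^p$.} Let $\tau=1/(10\kappa\sqrt p)$. Split $\int_0^\infty T_t\,dt=T'+T''$ at $t=\tau$. By \eqref{kernel}, $T'J$ has norm at most $1/2$ on $L^r$ for every $r\in[2,p]$. Thus $I+T'J$ is inverted by the same Neumann series on all these spaces, and
\[
v=(I+T'J)^{-1}\big((T'+T'')g-T''Jv\big).
\]
The operator $T''$ maps $L^r$ to $L^{r'}$ with $r'-1=(r-1)e^{2\tau/3}$. Starting from $v\in L^2$, finitely many applications of this identity give $v\in L^p$.

\emph{Step 4: Gr\"onwall's inequality.} Normalize $\|g\|_p=1$, and put
\[
Z(s)=1+\kappa\|v\|_{1+e^s},\qquad0\le s\le\log(p-1).
\]
This function is finite and nondecreasing, and $Z(0)\le1+\kappa$. In \eqref{volterra}, apply \eqref{kernel} with $r'=1+e^s$ and $r=1+e^\sigma$, where $\sigma=\max(s-2t/3,0)$. We have $3\sqrt{2r}\le6e^{\sigma/2}$ and $\|g-Jv\|_r\le Z(\sigma)$. Treating $t\ge3s/2$ and $t<3s/2$ separately gives
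\[
\|v\|_{1+e^s}\le36(1+\kappa)+9\int_0^se^{\sigma/2}Z(\sigma)\,d\sigma .
\]
By Gr\"onwall's inequality,
\[
Z(s)\le(1+36\kappa+36\kappa^2)\exp\big(18\kappa(e^{s/2}-1)\big)\le\exp\big(18\kappa e^{s/2}\big),
\]
where we used $\kappa\ge1$. Taking $s=\log(p-1)$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:quasi}}\label{app:quasi}
All implied constants depend only on $p_0$, and $\lambda$ is large. Choose $\eta>0$ with $p_0>(1+2\eta)p_*$. Define $\omega\in(\pi/3,\pi/2)$, $\vartheta$ and $\theta$ by
\[
\sin\omega=1-\frac{2(1+2\eta)}r,\qquad\vartheta=1-\frac{2(1+\eta)}r,\qquad\theta=1-\frac2p .
\]
Then $\omega-\pi/3\gtrsim1$ and $\cos\omega\asymp r^{-1/2}$. Also $\vartheta-\sin\omega=2\eta/r$ and $\theta-\vartheta\ge2\eta/r$.

\emph{Step 1: a zero of $\Pi$.} Let $\beta=(\pi-\omega)/2$ and
\[
t_1=\frac{\sin(\omega-\beta)}{\sin2\omega},\qquad t_2=\frac{\sin(\omega+\beta)}{\sin2\omega}.
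\]
Then $t_1e^{-i\omega}+t_2e^{i\omega}=e^{i\beta}$. Since $\omega-\beta=(3\omega-\pi)/2\gtrsim1$, both $t_j$ are positive and comparable to $\sqrt r$. Set $\nu_1=Kt_1^2e^{-i\omega}$ and $\nu_2=Kt_1t_2e^{i\omega}$. We obtain
\[
(\nu_1+\nu_2)^2=K^2t_1^2e^{i(\pi-\omega)}=-K\nu_1,\qquad|\nu_j|\asymp\lambda\sqrt r,\qquad\re\nu_j\asymp\lambda .
\]

\emph{Step 2: a one-dimensional eigenfunction.} Let $\nu$ be either $\nu_j$. For $x\ge0$, put $R(x)=\sqrt{x^2-4\nu}$, with $\re R>0$. The function $\re R$ is increasing, and
\[
\re R(0)=\sqrt{2|\nu|(1-\cos\omega)}\ge\sqrt{|\nu|},\qquad|R(x)|^2\ge x^2\sin\omega .
\]
Hence $\zeta_0=(x+R)/2$ satisfies $\zeta_0(x-\zeta_0)=\nu$ and $|\zeta_0'|\le2$. Let $\zeta$ solve
\[
\zeta'=\zeta(x-\zeta)-\nu,\qquad\zeta(0)=\zeta_0(0).
\]
The difference $\xi=\zeta-\zeta_0$ satisfies $\xi'=-R\xi-\xi^2-\zeta_0'$. As long as $|\xi|\le\sqrt{|\nu|}/2$, the right derivative of $|\xi|$ is at most $2-\sqrt{|\nu|}\,|\xi|/2$. Since $|\nu|>8$, the solution exists on $[0,\infty)$, and $|\xi|\le4/\sqrt{|\nu|}$ there.

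The function $\psi=\exp\int_0^x\zeta$ solves $-\psi''+x\psi'=\nu\psi$. Because $1/q-1/2=\theta/2$,
\begin{equation}\label{wkb}
\Big|\log\big(|\psi|e^{-x^2/(2q)}\big)-W(x)\Big|\le\frac{4x}{\sqrt{|\nu|}},\qquad W(x)=\frac12\int_0^x\big(\re R(y)-\theta y\big)\,dy .
\end{equation}

\emph{Step 3: $W$ has a high local maximum.} The number $m=\re R(y)$ is determined by $m^2-4(\im\nu)^2/m^2=y^2-4\re\nu$, and the left side increases with $m$. Hence, for $\tau\in(\sin\omega,1)$, the inequality $\re R(y)<\tau y$ is equivalent to
\[
(1-\tau^2)y^4-4y^2\re\nu+4(\im\nu)^2/\tau^2<0 .
\]
It holds exactly on an interval $(y_-(\tau),y_+(\tau))$, where
\[
y_+^2\le\frac{4\re\nu}{1-\tau^2},\qquad y_+^2-y_-^2=\frac{4|\nu|\sqrt{\tau^2-\sin^2\omega}}{\tau(1-\tau^2)} .
\]
These intervals grow with $\tau$. Put $z=y_-(\theta)$ and $z'=y_+(\vartheta)$. Then $W$ increases on $[0,z]$ and decreases on $[z,z']$, and $z'^2\lesssim\lambda r$.

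Since $W'(y)\ge(\sqrt{|\nu|}-y)/2$, we have $z\ge\sqrt{|\nu|}$ and
\[
W(z)-W(0)\ge|\nu|/4\gtrsim\lambda .
\]
On $(y_-(\vartheta),y_+(\vartheta))$ we have $W'(y)\le-(\theta-\vartheta)y/2$. Therefore
\[
W(z)-W(z')\ge(\theta-\vartheta)\,\frac{|\nu|\sqrt{\vartheta^2-\sin^2\omega}}{\vartheta(1-\vartheta^2)}\gtrsim\frac{|\nu|}{\sqrt r}\asymp\lambda .
\]

On $[0,z']$, the error in \eqref{wkb} is $O(r^{1/4})=O(\sqrt\lambda)$. The quantities $x$, $|\zeta|$ and $|W'|$ are $O(\lambda^{3/2})$ there. In particular, $z$ has distance $\gtrsim\lambda^{-1/2}$ from both endpoints. It follows that
\begin{equation}\label{profile}
\frac{|\psi(x)|e^{-x^2/(2q)}}{|\psi(z)|e^{-z^2/(2q)}}\le
\begin{cases}e^{C\sqrt\lambda}&\text{on }[0,z'],\\ e^{-c\lambda}&\text{on }[0,\lambda^{-2}]\cup[z'-\lambda^{-2},z'].\end{cases}
\end{equation}
By the differential equation, $|\psi^{(k)}|\le\lambda^C|\psi|$ on $[0,z']$ for $k\le4$.

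\emph{Step 4: cutoff.} Let $\psi_j,z_j,z_j'$ correspond to $\nu_j$, and from now on write $z=(z_1,z_2)$. Choose cutoffs $\chi_j$ supported in $(0,z_j')$ and equal to one on $[\lambda^{-2},z_j'-\lambda^{-2}]$, with $|\chi_j^{(k)}|\lesssim\lambda^{2k}$ for $k\le4$. Put
\[
\Psi(x)=\frac1{\gamma(z)}\prod_{j=1}^2\frac{\chi_j(x_j)\psi_j(x_j)}{\psi_j(z_j)} .
\]
Statement (i) follows from Steps 1 and 3. On the disc in (ii), both cutoffs equal one, and $\log\gamma$ and $\log\Psi$ vary by $O(\lambda^{-1/2})$. Together with the derivative bounds, this gives (ii).

By Step 1, $\cL\Psi$ vanishes wherever both cutoffs are locally equal to one. At every other point of its support, one coordinate lies in an end interval of \eqref{profile}. There,
\[
|\cL\Psi|\,\gamma^{1/q}\le\lambda^Ce^{C\sqrt\lambda-c\lambda}\,|\Psi(z)|\gamma(z)^{1/q}=\lambda^Ce^{C\sqrt\lambda-c\lambda}\,\gamma(z)^{-1/p}.
\]
The support has area $O(\lambda^3)$. This proves (iii), with a smaller $c$. \qed

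\subsection{Proof of Theorem \ref{thm:critical}}\label{app:critical}

\emph{Part (b).} It suffices to treat $d=2$. Apply Lemma \ref{lem:quasi} with $p_0=r=p$ and $K=\kappa-1$. Let $g=\nabla\chi_z$ and $\nabla U=\cS g$. By \eqref{weak},
\[
\int U\,\cL\Psi\,\gamma\,dx=\int\nabla\chi_z\cdot\nabla\Psi\,\gamma\,dx=(\nu_1+\nu_2)\int\chi_z\Psi\,\gamma\,dx .
\]
By \eqref{bump}, this has modulus at least $\lambda^{-4}$. Then \eqref{dual} gives
\[
\|\cS g\|_p\gtrsim\lambda^{-5}e^{c\lambda}\gamma(z)^{1/p}.
\]
On the other hand, $\|g\|_p\lesssim\lambda^2\gamma(z)^{1/p}$. Since $\lambda=(\kappa-1)\sqrt p$, the claim follows.

\emph{Part (a).} We use the contour integral of \citet{dg}, together with two published results.
\begin{itemize}
\item For $1<p<\infty$, the Gaussian Riesz transform $\cR=\nabla N^{-1/2}$ is bounded on mean-zero functions in $L^p(\gamma_I)$, with a bound independent of $d$ \citep{mey}.
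\item For $p\ge2$, a symmetric Markov semigroup $e^{-tT}$ is contractive on $L^p$ for complex $t$ with $|\arg t|\le\pi/2-\omega_p$, where $\omega_p=\arcsin(1-2/p)$ \citep{lp}. Consequently $\|(z-T)^{-1}\|_{p\to p}\le1/\operatorname{dist}(z,\Sigma)$ outside the sector $\Sigma=\{|\arg z|\le\omega_p\}$.
\end{itemize}

Diagonalize $B$. Then $\cL=N^2+T$, where $T=\sum_i(b_i-1)N_i$. Both $N$ and $T$ generate symmetric Markov semigroups, and $\cS=\cR\,N\cL^{-1}\cR^*$. It therefore suffices to bound $N\cL^{-1}$ on the space $L_0^p$ of mean-zero functions. Interpolation between $L^2$ and $L^\infty$ gives $\|e^{-tN}\|_{L_0^p}\le2e^{-2t/p}$, so $\|N^{-1}\|_{L_0^p}\le p$.

Since $p<p_*$, we can choose $\varphi\in(\omega_p,\pi/3)$. Let $\Lambda$ be the positively oriented boundary of $\{|\arg z|<\varphi\}\cup\{|z|<(2p)^{-2}\}$. The residue theorem, applied on each nonconstant Hermite polynomial, gives
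\[
N\cL^{-1}=\frac1{2\pi i}\int_\Lambda N(N^2+z)^{-1}(z-T)^{-1}\,dz .
\]
On $\Lambda$ we have $\|(z-T)^{-1}\|_{p\to p}\le C_p/|z|$. Moreover,
\[
N(N^2+z)^{-1}=\tfrac12\big((N-i\sqrt z)^{-1}+(N+i\sqrt z)^{-1}\big).
\]
On the two rays of $\Lambda$, the numbers $\pm i\sqrt z$ have arguments of absolute value at least $\pi/2-\varphi/2>\varphi$. So this operator has norm at most $C_p|z|^{-1/2}$ there. On the circular arc, its norm on $L_0^p$ is at most $2p$, by a Neumann series. The integral therefore converges absolutely, with a bound that depends only on $p$. Polynomials are dense in $L^p(\gamma_I)$, which completes the proof. \qed

\end{document}
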